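# On the physics of nonfanout inflation: a strict gap from generalized probabilistic theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonfanout inflation constrains the correlations of a causal structure without reference to a physical theory. Zhang, Wang and Wolfe placed it in a chain of causal models running from Bayesian networks to the ordinary Markov model. They showed that every inclusion in the chain can be strict except one, leaving open whether a distribution that passes all inflation tests is realizable in a generalized probabilistic theory (GPT). We show that it need not be. The gap appears with two latent variables, the least possible number, and it can be almost maximal: there are games that the inflation model wins with probability near one and that every GPT wins with probability near zero. The cause is the no-restriction hypothesis, which implies network inequalities that no nonfanout inflation detects. A second example gives a gap for finite-dimensional, locally tomographic theories without that hypothesis. When both sets of assumptions are dropped, the inflation model is exact for every causal structure.

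## I. Introduction

The distributions that a directed acyclic graph (DAG) can explain depend on the physics of its latent variables. Some constraints nevertheless hold in every physical theory. Henson, Lal and Pusey proved this for $d$-separation [1], and Wolfe, Spekkens and Fritz obtained further constraints from nonfanout inflation [2].

Zhang, Wang and Wolfe organized such constraints into a hierarchy. Their main theorem [3, Theorem 2] states that every DAG $G$ satisfies

$$
\mathcal C(G)\subseteq\mathcal{GPT}(G)\subseteq\mathcal{MI{+}NF}(G)\subseteq\mathcal{MI}(G)\subseteq\mathcal{VVS}(G)\subseteq\mathcal{NM}(G)\subseteq\mathcal I(G). \tag{1}
$$

From left to right, these are the classical, GPT, maximal interruption plus nonfanout inflation, maximal interruption, visible-vertex-split, nested Markov and ordinary Markov models. The theorem also states that each inclusion other than the second is strict for some DAG. The second is left open. So is the related question of whether GPTs [4] obey constraints that the more general operational-probabilistic theories (OPTs) [5] do not.

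In this work, we answer both questions. We first prove that $\mathcal{MI{+}NF}(G)$ is exactly the set of OPT-realizable distributions. We then derive an inequality obeyed by all GPTs of Ref. [3] and construct OPTs that violate it. The inequality rests on the no-restriction hypothesis. Since other authors omit this hypothesis and assume finite dimension and local tomography instead, we prove a separation for that definition too. Theorem 4 collects the results.

Nonfanout inflation is often taken as the definition of theory-independent network correlations [6, 7]. Coiteux-Roy, Wolfe and Renou remark after their Definition 1 that, for their networks, it gives the same set as Ref. [1]. We prove this for all DAGs, but claim no priority for the network statement. The proof adjoins devices freely and then identifies indistinguishable processes, in the spirit of Refs. [5, 8].

The separations are our main contribution. The closest earlier result is that of Sainz, Guryanova, Acín and Navascués [9]: no GPT with unrestricted effects has exactly the almost-quantum set as its Bell correlations. That result excludes no individual distribution, since each is realizable in BoxWorld. More recently, Dmello and Gross related iterated entanglement swapping to failures of local tomography [10], and Moradi Kalarde *et al.* separated fermions from qubits by using the same devices in several wirings [11]. Here a single distribution on a fixed DAG excludes an entire class of theories.

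## II. Results

### A. Basic concepts

All graphs and alphabets are finite, and $[n]=\{1,\dots,n\}$.

A *theory* is an OPT as in Refs. [1, 3, 5]. It has systems and *tests*, a test being a finite family of transformations indexed by outcomes. Tests can be composed in sequence and in parallel, and can be coarse-grained. A closed circuit of tests gives a probability distribution. Each system $S$ has a unique deterministic effect $u_S$, called discarding. Transformations that give equal probabilities in all circuits are identified.

The states of $S$, including subnormalized ones, are functions on its effects. They generate a convex cone $K_S$ and a real vector space $L_S=K_S-K_S$. We write $\sigma\ge\omega$ if $\sigma-\omega\in K_S$. An effect on $S_1\cdots S_k$, evaluated on product states, extends to a multilinear form that is nonnegative on $K_{S_1}\times\dots\times K_{S_k}$.

A *model* of $G$ assigns a system to each edge that leaves a latent vertex. To each vertex and each value of its observed parents, it assigns a test from the incoming systems to the outgoing ones. Tests at latent vertices have a single outcome. We write $\mathcal{OPT}(G)$ for the set of observed distributions of all models in all theories.

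> **Box 1: Further assumptions on a theory**
>
> **(NR)** *No restriction.* Every finite family of linear functionals on $L_S$ that are nonnegative on $K_S$ and sum to $u_S$ is a measurement.
>
> **(NR₂)** *No restriction for effects.* The same holds for families of two functionals.
>
> **(FT)** *Finite dimension and local tomography.* Every $L_S$ is finite-dimensional, and product effects separate the states of a composite. Hence $L_{ST}=L_S\otimes L_T$.

The GPTs of Ref. [3] are OPTs in which every linear map taking states to states is allowed (Assumption 3 of Box 1 there). For measurements, this is (NR). Remark 1 of Ref. [3] explicitly lists the weaker consequence (NR₂), and we prove separations from that property as well. Our upper bounds on $\mathcal{GPT}(G)$ use nothing else. They apply the hypothesis only to the system carried by a single edge.

Some definitions of a GPT do not imply (NR₂), for example because they admit only maps that remain valid on parts of composite systems. The standard such definitions assume (FT) [4, 12] and are treated in Sec. II D.

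We next recall the inflation model [3]. The *maximal interruption* $G^*$ of $G$ is obtained as follows. For each observed vertex that has both a parent and a child, or has several children, each outgoing edge is redrawn from a new observed root with the same alphabet. In $G^*$, every observed vertex with a child is a root with exactly one child. We call these vertices *settings*, and all other vertices *devices*.

A *nonfanout inflation* of $G^*$ is a DAG $H$ whose vertices are named by vertices of $G^*$. The names must map the parents of each vertex bijectively to the parents of its name, and no latent vertex may have two children with the same name. A distribution $q$ on $G^*$ *passes the test* on $H$ if some distribution $Q$ on the observed vertices of $H$ has the following properties.

- **(T1)** $Q$ agrees with $q$ on every set of observed vertices whose ancestral subgraph is mapped by the names isomorphically to the corresponding ancestral subgraph of $G^*$.
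- **(T2)** $Q$ obeys the conditional independences given by $d$-separation in $H$.
- **(T3)** Two lists of observed vertices have equal marginals if a name-preserving isomorphism of their ancestral subgraphs takes one list to the other.

Finally, $p\in\mathcal{MI{+}NF}(G)$ if $p(x)=q(x\mid x_U)$ for some $q$ that passes all these tests. Here $U$ is the set of new roots, which have full support under $q$, and $x_U$ gives each new root the value that $x$ gives to the vertex it replaces.

### B. The inflation model is the OPT model

A *wiring* is a nonfanout inflation in which every setting has exactly one child. Each device $v$ of a wiring thus has its own tuple of settings $s_v$. It also has an outcome $o_v$, which is trivial if $v$ is latent. For a childless device $v$, let $H-v$ be the wiring obtained by deleting $v$ and its settings.

**Definition 1 (Consistent family).** A family of probability kernels $P_H(o\mid s)$, one for each wiring $H$, is *consistent* if:

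- **(K1)** it is invariant under name-preserving isomorphisms;
- **(K2)** $\sum_{o_v}P_H=P_{H-v}$ for every childless device $v$ and every value of $s_v$;
- **(K3)** $P_{H\sqcup H'}=P_H\,P_{H'}$.

**Proposition 1.** *For every consistent family, there are a theory and tests for the devices of $G^*$ such that the circuit of each wiring $H$, with unused outputs discarded, produces $P_H$.*

A compactness argument turns the witnesses of the separate inflation tests into one consistent family. This gives the following result, in which latent vertices may have latent or observed parents.

**Theorem 1.** *For every DAG $G$, $\mathcal{OPT}(G)=\mathcal{MI{+}NF}(G)$.*

Both proofs are in Appendix A.

### C. No restriction: constraining GPTs beyond nonfanout inflation

For $k,m\ge2$, let $G_{k,m}$ be the DAG with latent vertices $\Lambda_1,\dots,\Lambda_k$ and edges

$$
X_i\to A_i\leftarrow\Lambda_i\to B_j\leftarrow R\qquad(i\in[k],\ j\in[m]).
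$$

We call $\Lambda_i$ a *source*, $A_i$ its *keeper*, and $B_j$ a *guesser*.

**Definition 2 (The guessing game).** Fix $N\ge2$ and $n\ge1$. Each $X_i$ is a uniformly random array of entries $x_i(t,j)\in\mathbb Z_N$, with $t\in[n]$ and $j\in[m]$. The variable $R$ is a uniformly random map $\rho:[n]\to[m]$. Keeper $A_i$ outputs $a_i\in\mathbb Z_N^n$. Guesser $B_j$ outputs either an abstention $\perp$ or an array $b_j\in\mathbb Z_N^{k\times n}$. It is *right about $t$* if it does not abstain and

$$
b_j(i,t)=a_i(t)+x_i(t,j)\quad\text{for all }i\in[k].
$$

The game is won if $B_{\rho(t)}$ is right about $t$ for every $t$. In the *$r$-round game*, the parties receive $r$ independent copies of their inputs at once, and they win if they win at least one round.

No-signalling prevents one source from informing several guessers about the same $t$. Under (NR), guessing probabilities are also submultiplicative over independent sources. Together, these facts give a new constraint.

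**Proposition 2.** *Consider a model of the guessing game in a theory satisfying (NR), or only (NR₂) if $N=2$. Let $P_{j,t}$ be the maximum over $\rho$ of the probability that $B_j$ is right about $t$ given $R=\rho$. Then, for every $t$,*

$$
\sum_{j=1}^m P_{j,t}^{1/k}\le\kappa:=1+\frac1N\binom m2 . \tag{2}
$$

*The winning probability is at most*

$$
w:=(\kappa/m)^k+(1-1/m)^n, \tag{3}
$$

*and any model in such a theory wins the $r$-round game with probability at most $rw$.*

The proof is in Appendix B. It assumes neither finite dimension nor local tomography.

A general OPT can do much better. Put

$$
\lambda=\lambda_{k,m}:=\frac{(1-1/k)^{k-1}}{k(m-1)} . \tag{4}
$$

**Proposition 3.** *Some OPT model wins the guessing game with probability at least $\lambda$. If $m=2$, some model in a theory satisfying (FT) wins with probability at least $\lambda^2$.*

In every wiring, we select a random set of guessers that do not compete for the same information, and let these guessers answer correctly. The selection uses Shearer's measure from the theory of the Lovász local lemma [13, 14]. The details are in Appendix C.

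For example, take $k=2$, $m=3$, $N=100$ and $n=20$. Then $w<0.119$, whereas $\lambda=1/8$. By Theorem 1,

$$
\mathcal{GPT}(G_{2,3})\subsetneq\mathcal{MI{+}NF}(G_{2,3}). \tag{5}
$$

Repetition makes the gap almost maximal.

**Theorem 2 (Gap under no restriction).**

*(a) For every $m\ge2$, there is a game on $G_{2,m}$ that a distribution in $\mathcal{MI{+}NF}(G_{2,m})$ wins with probability at least $1-1/m$. Every theory satisfying (NR) wins it with probability at most $13(\ln m)/m$.*

*(b) For every $k\ge2$, there is a game on $G_{k,2}$ that a theory satisfying (FT) wins with probability at least $1-e^{-k}$. Every theory satisfying (NR₂) wins it with probability at most $16k^3(3/4)^k$.*

*Proof.* If a model wins one round with probability at least $\theta$, then $r$ parallel copies of it win the $r$-round game with probability at least $1-e^{-r\theta}$.

For (a), take $N=m^2$, $n=\lceil2m\ln m\rceil$ and $r=\lceil4(m-1)\ln m\rceil\le4m\ln m$. Since $\lambda=1/(4(m-1))$, we have $r\lambda\ge\ln m$. Also $\kappa\le3/2$, so $w\le13/(4m^2)$.

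For (b), take $N=2$, $n=k$ and $r=8k^3$. Since $\lambda\ge1/(ek)$, we have $r\lambda^2\ge k$. Also $\kappa=3/2$, so $w\le2(3/4)^k$.

Now apply Propositions 2 and 3 and Theorem 1. ∎

The upper bounds are linear in the distribution. They therefore survive limits, and they hold even if all devices share randomness that is independent of the inputs. Appendix E gives a separation from (NR₂) with three latent variables and eight binary observed variables.

### D. A second gap: finite dimension and local tomography

The winning theory in Theorem 2(b) satisfies (FT). One might therefore expect such theories to fill the inflation model once the no-restriction hypothesis is dropped. They do not.

On $G_{2,2}$, let $R$ be constant, let $X_1,X_2$ be independent uniform bits, and let $a_i\in\{0,1\}$ and $b_j\in\{0,1,\perp\}$. Define

$$
p_\star(a_1,a_2,b_1,b_2\mid x_1,x_2)=\tfrac1{16}\,\delta_{b_1=b_2=a_1\oplus a_2\oplus x_1x_2}+\tfrac3{16}\,\delta_{b_1=b_2=\perp}. \tag{6}
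$$

With probability $1/4$, both guessers announce the same Popescu–Rohrlich correlation between the keepers. Otherwise both abstain.

**Theorem 3 (Gap under finite local tomography).** *The distribution $p_\star$ belongs to $\mathcal{MI{+}NF}(G_{2,2})$, but no theory satisfying (FT) realizes it.*

The proof, in Appendix D, shows that a realization would give a nilpotent matrix of trace $1/4$.

## III. Discussion

We can now strengthen the main theorem of Ref. [3].

**Theorem 4.** *Every DAG $G$ satisfies*

$$
\begin{aligned}
\mathcal C(G)&\subseteq\mathcal{GPT}(G)\subseteq\mathcal{OPT}(G)=\mathcal{MI{+}NF}(G)\\
&\subseteq\mathcal{MI}(G)\subseteq\mathcal{VVS}(G)\subseteq\mathcal{NM}(G)\subseteq\mathcal I(G).
\end{aligned}
$$

*Each of the six inclusions is strict for some DAG. The least number of latent vertices for which $\mathcal{GPT}(G)\neq\mathcal{MI{+}NF}(G)$ is two. With two latent vertices, the optimal winning probabilities of a game in these two models can differ by an amount arbitrarily close to one.*

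*Proof.* Combine the theorem quoted in Eq. (1) with Theorem 1, Eq. (5) and Theorem 2(a). For minimality, Ref. [3, Proposition 4] states that $\mathcal{GPT}(G)=\mathcal{MI}(G)$ whenever $G$ has at most one latent vertex. ∎

Table I shows how the answer depends on the axioms.

| Assumption | Fills $\mathcal{MI{+}NF}(G)$ for all $G$? | Latent vertices in the example | Reference |
|---|---|---|---|
| none | yes | – | Theorem 1 |
| (NR) | no | 2 | Eq. (5), Theorem 2(a) |
| (NR₂) | no | 3 | Appendix E |
| (FT) | no | 2 | Theorem 3 |

*Table I. Classes of theories compared with the inflation model.*

Thus the inflation model cannot be tightened while still admitting all OPTs, but it can be tightened for GPTs. In particular, the no-restriction hypothesis can be falsified by the observed statistics of one causal structure.

Several questions remain. We have not characterized $\mathcal{GPT}(G)$, and we do not know whether a gap occurs in the triangle scenario. Theorem 3 concerns exact realizations and uses both parts of (FT). We do not know whether either part alone gives a gap, or whether $p_\star$ is a limit of distributions realizable under (FT).

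## Appendix A: Proofs of Proposition 1 and Theorem 1

### 1. Proof of Proposition 1

*Diagrams.* Introduce one wire type for each edge of $G^*$ that leaves a latent vertex. Systems are finite words of wire types. For each device $v$, setting value $s$ and outcome $o$, introduce a box $[v,s,o]$. Its input wires are the edges from the latent parents of $v$, and its output wires are the edges leaving $v$. For each wire type, introduce also a discard box. Let $u_S$ discard all wires of $S$.

A *diagram* $S\to T$ is a finite acyclic circuit of these boxes with inputs $S$ and outputs $T$. Wires may cross, and isomorphic circuits are identified.

A closed diagram $D$ determines a wiring $H$, together with values $s$ and $o$. Indeed, each device box receives exactly one wire of each required type, and each output wire goes to one device or is discarded. Define
$$\langle D\rangle=P_H(o\mid s)\ge0 .$$
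This is well defined by (K1) and multiplicative over disjoint unions by (K3). The empty diagram has value one. Extend compositions and $\langle\cdot\rangle$ linearly to finite real combinations of diagrams.

*The quotient.* Call a combination $f:S\to T$ *null* if
$$\langle e\circ(f\otimes\mathrm{id}_C)\circ\omega\rangle=0$$
for every system $C$, every diagram $\omega$ preparing $SC$, and every diagram $e$ consuming $TC$. Composing a null combination with any diagram, in sequence or in parallel, gives a null combination, because the extra diagram can be absorbed into $\omega$ or $e$. Both compositions therefore descend to the quotient by null combinations.

By multiplicativity, each closed diagram $D$ equals the real number $\langle D\rangle$ in the quotient. Moreover, if $v$ has inputs $S$ and outputs $T$, then

$$
\sum_o u_T\circ[v,s,o]=u_S . \tag{A1}
$$

To see this, insert the left side in a closed diagram. It becomes a childless device of some wiring $H$, summed over its outcome. Inserting the right side instead gives $H-v$. The two values agree by (K2).

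*Tests.* Declare a finite family $(f_i)$ from $S$ to $T$ to be a test if each $f_i$ is the class of a nonnegative combination of diagrams and $u_T\circ\sum_if_i=u_S$. Identities and permutations of wires are tests. Both conditions are preserved by sequential and parallel composition, coarse-graining, mixing, and choosing a test according to an earlier outcome.

The closed tests are exactly the probability distributions, and the only one-outcome measurement on $S$ is $u_S$. We have therefore defined a theory. By Eq. (A1), each family $([v,s,o])_o$ is a test. These tests produce $P_H$ by the definition of $\langle\cdot\rangle$. ∎

### 2. Proof of Theorem 1

The inclusion $\mathcal{OPT}(G)\subseteq\mathcal{MI{+}NF}(G)$ is the usual soundness argument [2, 3]. A model of $G$ becomes a model of $G^*$ if we keep its tests and make the new roots uniform. The resulting distribution $q$ projects to the original one. Copy the tests onto an inflation $H$ and discard unused outputs. This gives a model of $H$, and every OPT model obeys $d$-separation [1], so (T2) holds. By uniqueness of the deterministic effect, a marginal depends only on the tests in its ancestral subgraph. This gives (T1) and (T3).

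Conversely, let $q$ pass all tests and project to $p$. List the countably many nonfanout inflations with integer copy indices as $H_1,H_2,\dots$. The disjoint union of the first $h$ is again a nonfanout inflation, so it has a witness. By compactness and a diagonal argument, there is a sequence of values of $h$ along which the marginal of this witness on each $H_i$ converges. Call the limit $Q_{H_i}$.

Conditions (T1)–(T3) are preserved by limits. They give the following facts.

1. $Q_{G^*}=q$.
2. If a name-preserving isomorphism maps $H$ onto an induced subgraph of $H'$ that is closed under ancestors, then $Q_H$ is the corresponding marginal of $Q_{H'}$.
3. $Q_{H\sqcup H'}=Q_HQ_{H'}$.

In particular, the settings of a wiring are independent, and each has the law that its name has under $q$. Write $\pi(s)$ for their joint law. Temporarily remove setting values of probability zero, and define $P_H(o\mid s)=Q_H(o,s)/\pi(s)$.

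Facts 2 and 3 give (K1) and (K3). Deleting a childless device $v$ from $H$ leaves a subgraph closed under ancestors. This subgraph is the disjoint union of $H-v$ and the now isolated settings of $v$. Hence $\sum_{o_v}Q_H=Q_{H-v}\,\pi(s_v)$, which gives (K2).

Proposition 1 now supplies tests for all devices. For a removed setting value, reuse the tests of any retained value. Place these tests on $G$, and let each setting that is an original vertex of $G$ have its law under $q$. The resulting model gives $x$ the probability $q(x\mid x_U)=p(x)$. ∎

## Appendix B: Proof of Proposition 2

We need the dual formula for the guessing probability, which is known in quantum theory [15] and in GPTs [16]. We include a proof that is valid in any dimension.

**Lemma 1.** *Let $\omega_1,\dots,\omega_N\in K_S$ and $\gamma=\inf\{u_S(\sigma):\sigma\ge\omega_y\text{ for all }y\}$. There are linear functionals $g_y$, nonnegative on $K_S$, with $\sum_yg_y=u_S$ and $\sum_yg_y(\omega_y)=\gamma$.*

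*Proof.* On $L_S^N$, define
$$\Phi(v_1,\dots,v_N)=\inf\{u_S(\sigma):\sigma\in L_S,\ \sigma\ge v_y\text{ for all }y\}.$$
A feasible $\sigma$ exists because $L_S=K_S-K_S$, and every feasible $\sigma$ has $u_S(\sigma)\ge u_S(v_1)$. Thus $\Phi$ is finite. It is also sublinear.

By the Hahn–Banach theorem, some linear $g\le\Phi$ satisfies $g(\omega_1,\dots,\omega_N)=\gamma$. Write $g(v_1,\dots,v_N)=\sum_yg_y(v_y)$. For $\tau\in K_S$, the choice $\sigma=0$ shows that $\Phi(0,\dots,-\tau,\dots,0)\le0$, so $g_y(\tau)\ge0$. Applying $\Phi(v,\dots,v)\le u_S(v)$ to $v$ and to $-v$ gives $\sum_yg_y=u_S$. ∎

*Independent sources.* Fix $t$. Let $\omega^{ij}_y$ be the subnormalized state on the edge $\Lambda_i\to B_j$ for the event $a_i(t)+x_i(t,j)=y$. Here $X_i$ is averaged over, and the systems sent to the other guessers are discarded. Let $\gamma_{ij}$ be the number that Lemma 1 associates with these $N$ states.

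Fix $j$ and $\rho$. For $y\in\mathbb Z_N^k$, let $E_y$ be the effect of $B_j$ for the event $b_j(\cdot,t)=y$. For each $i$, choose $\sigma_i$ that dominates all the states $\omega^{ij}_{y_i}$. By multilinearity and positivity, the probability that $B_j$ is right about $t$ satisfies

$$
\sum_yE_y\Big(\bigotimes_i\omega^{ij}_{y_i}\Big)\le\sum_yE_y\Big(\bigotimes_i\sigma_i\Big)\le\prod_iu(\sigma_i).
$$

Taking infima gives

$$
P_{j,t}\le\prod_{i=1}^k\gamma_{ij}. \tag{B1}
$$

*A single source.* Now fix $i$. By (NR), or by (NR₂) if $N=2$, the functionals of Lemma 1 form a measurement on each edge $\Lambda_i\to B_j$. Consider the circuit consisting of $\Lambda_i$, its keeper and these $m$ measurements. Call their outcomes $Y_1,\dots,Y_m$.

By uniqueness of the deterministic effect, $(Y_1,\dots,Y_m)$ is independent of $X_i$. The variables $D_j=Y_j-x_i(t,j)$ are therefore independent and uniform. By construction, $\Pr[D_j=a_i(t)]=\gamma_{ij}$.

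Let $c$ count the indices $j$ with $D_j=a_i(t)$. Since $c\le1+\binom c2$,

$$
\sum_j\gamma_{ij}=\mathbb E\,c\le1+\sum_{j<j'}\Pr[D_j=D_{j'}]=\kappa . \tag{B2}
$$

Equations (B1) and (B2) and the arithmetic–geometric mean inequality give
$$\sum_jP_{j,t}^{1/k}\le\frac1k\sum_{i,j}\gamma_{ij}\le\kappa ,$$
which is Eq. (2).

*The game.* By Eq. (2), each $t$ has an index $j(t)$ with $P_{j(t),t}\le(\kappa/m)^k$. If $\rho(t)=j(t)$ for some $t$, the winning probability given $\rho$ is at most $(\kappa/m)^k$. The remaining maps $\rho$ have total probability $(1-1/m)^n$. This proves Eq. (3).

In the $r$-round game, fix the inputs of all rounds but one and ignore their outputs. This gives a model of the one-round game in the same theory. Each round is therefore won with probability at most $w$, and the union bound completes the proof. ∎

## Appendix C: Proof of Proposition 3

### 1. Shearer's measure

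A vertex set is *stable* if it contains no edge. The following is a form of Shearer's construction [13, 14]. For $k=2$, its constant is that of Heilmann and Lieb [17].

**Lemma 2.** *Suppose that the edges of a graph $\Gamma$ are covered by a list of cliques, each of size at most $m$, with each vertex in at most $k$ of them. Let $\lambda$ be as in Eq. (4). There is a unique law for a random vertex set $J$ such that*

$$
\Pr[S\subseteq J]=\begin{cases}\lambda^{|S|},&S\text{ stable},\\0,&\text{otherwise.}\end{cases} \tag{C1}
$$

*Proof.* For a vertex set $T$, put $Z(T)=\sum_{S\subseteq T\text{ stable}}(-\lambda)^{|S|}$. Let $\mathrm{nb}(S)$ consist of $S$ and its neighbours. By inclusion–exclusion, the unique signed measure satisfying Eq. (C1) gives weight $\lambda^{|S|}Z(\Gamma\setminus\mathrm{nb}(S))$ to each stable $S$, and zero to other sets. Its total weight is one. It remains to show that $Z\ge0$.

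Add singleton cliques for any vertices in no listed clique. We prove by induction on $|T|$ that $Z(T)\ge0$ and that, for each listed clique $C$,

$$
Z(T)\ge\Big(1-\frac{|T\cap C|}{k(m-1)}\Big)Z(T\setminus C). \tag{C2}
$$

We have $Z(\emptyset)=1$, and Eq. (C2) is trivial if $T\cap C=\emptyset$. Otherwise, use the identity

$$
Z(T)=Z(T\setminus C)-\lambda\sum_{v\in T\cap C}Z(T\setminus\mathrm{nb}(v)).
$$

The set $T\setminus\mathrm{nb}(v)$ is obtained from $T\setminus C$ by deleting at most $k-1$ further cliques through $v$. Each deletion removes at most $m-1$ vertices, since $v$ is already absent. The induction hypothesis therefore gives
$$Z(T\setminus\mathrm{nb}(v))\le(1-1/k)^{1-k}Z(T\setminus C).$$
Substituting this and Eq. (4) proves Eq. (C2). Finally, choose $C$ meeting $T$. Since $|T\cap C|\le m\le k(m-1)$, Eq. (C2) gives $Z(T)\ge0$. ∎

The set $J$ is almost surely stable. By uniqueness, its restriction to an induced subgraph has the law (C1) of that subgraph. For the same reason, its restrictions to different components are independent.

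### 2. Three consistent families

Let $H$ be a wiring of $G_{k,m}^*$, with values assigned to its settings. Each guesser now has its own setting $\rho$. Each source has at most one keeper and at most one guesser of each name. Copies of $R$ are isolated, and we give them independent uniform outcomes.

We partition the guessers into *teams* and define a graph $\Gamma_H$ on the teams, in one of three ways.

- **(I)** Guessers are in the same team if they have the same $k$ sources and the same setting. Distinct teams are adjacent if they share a source.
- **(II)** Here $m=2$, and each guesser is its own team. Two guessers are adjacent if they share a source and have different settings.
- **(III)** Here $k=m=2$, with the alphabets of Eq. (6). Teams and adjacency are as in (I).

In (I) and (III), list for each source the clique of teams that use it. In (II), do so only for sources whose two guessers have different settings. In all cases, Lemma 2 applies.

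Define $P_H$ by the following sampling procedure. Draw $J$ on $\Gamma_H$, and call the members of its teams *active*. Independently, draw a uniform element $a_\ell$ of the keeper's output alphabet for each source $\ell$. If $\ell$ has a keeper, that keeper outputs $a_\ell$, and $x_\ell$ denotes its setting. Otherwise put $x_\ell=0$.

Inactive guessers output $\perp$. Consider an active guesser with name $B_j$, setting $\rho$ and sources $\ell_1,\dots,\ell_k$. In (I) and (II), it outputs

$$
b(i,t)=\begin{cases}a_{\ell_i}(t)+x_{\ell_i}(t,j),&\rho(t)=j,\\0,&\text{otherwise.}\end{cases}
$$

In (III), it outputs $a_{\ell_1}\oplus a_{\ell_2}\oplus x_{\ell_1}x_{\ell_2}$.

**Lemma 3.** *All three families are consistent.*

*Proof.* The procedure does not use copy indices, so (K1) holds. Disjoint wirings have disjoint sources and no edges between their teams, so (K3) holds. For (K2), deleting a childless source or a copy of $R$ does not affect the other outputs. Two cases remain.

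*Deleting a guesser.* The new graph is the subgraph of $\Gamma_H$ induced by the teams that remain nonempty. The restriction of $J$ to it has the required law, and the other output rules are unchanged.

*Deleting the keeper of a source $\ell$.* The graph $\Gamma_H$ is unchanged. Condition on $J$ and on all $a_{\ell'}$ with $\ell'\ne\ell$. We must show that the remaining outputs have the same law as they would for $x_\ell=0$. This is immediate if no active guesser uses $\ell$, so suppose that one does.

In (I) and (II), all active guessers at $\ell$ have a common setting $\rho$, because $J$ is stable. Their outputs depend on $(a_\ell,x_\ell)$ only through the vector
$$\big(a_\ell(t)+x_\ell(t,\rho(t))\big)_{t\in[n]},$$
which is uniform for every $x_\ell$.

In (III), the active guessers at $\ell$ form one team, with a common second source $\ell'$. Their outputs depend on $(a_\ell,x_\ell)$ only through $a_\ell\oplus x_\ell x_{\ell'}$, which is again uniform. ∎

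By Proposition 1, each family gives a model of $G_{k,m}$. In that DAG, all guessers have the same sources and the same setting. In (I), they form one team, which is active with probability $\lambda$. In (II), they are two nonadjacent teams, both active with probability $\lambda^2$. The game is won whenever all guessers are active. This proves the stated winning probabilities.

### 3. The theory of family (II) satisfies (FT)

We use the theory built in Appendix A. Consider a closed diagram in which no guesser has outcome $\perp$. Label each wire according to where it ends:

- by $*$ if it is discarded;
- by $(x,a)$ if it enters a keeper with setting $x$ and outcome $a$;
- by $(\rho,b(i,\cdot))$ if it is the $i$th input of a guesser with setting $\rho$ and outcome $b$.

Suppose there are $g$ guessers. By Eq. (C1), the value of the diagram, apart from the scalar factors for copies of $R$, is

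$$
\lambda^g\prod_\ell F_\ell . \tag{C3}
$$

Here $F_\ell=0$ if two guessers at the source $\ell$ have different settings. Otherwise $F_\ell$ is the probability that a uniform $a_\ell$ produces the outcomes recorded on the wires of $\ell$. In either case, $F_\ell$ depends only on the labels of those wires.

Define an effect $f^{ij}_{\rho,c}$ on the single wire $\Lambda_i\to B_j$ as follows. Apply $B_j$ with setting $\rho$, feeding its other $k-1$ inputs from fresh sources whose other outputs are discarded. Then sum over the outcomes $b\ne\perp$ with $b(i,\cdot)=c$.

The factors of each fresh source sum to one. In Eq. (C3), this effect thus contributes a factor $\lambda$ and the label $(\rho,c)$. Consequently, for $b\neq\perp$, the two sides of

$$
[B_j,\rho,b]=\lambda^{1-k}\bigotimes_{i=1}^kf^{ij}_{\rho,b(i,\cdot)} \tag{C4}
$$

agree in every closed diagram without abstentions. By Eq. (A1),

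$$
[B_j,\rho,\perp]=u-\sum_{b\ne\perp}[B_j,\rho,b]. \tag{C5}
$$

By linearity, the two sides of Eq. (C4) therefore agree in all closed diagrams, and so are equal in the theory.

Now take any diagram with input wires and no output wires, and expand each of its guessers by Eqs. (C4) and (C5). Sources have no inputs. Each resulting term is therefore a scalar times a product of single-wire effects on the input wires. These effects come from a finite list: discarding, the keeper effects, and the $f^{ij}_{\rho,c}$.

Thus finitely many product effects span all effects on any given system. Its state space is finite-dimensional and is separated by product effects, which is (FT). ∎

## Appendix D: Proof of Theorem 3

Family (III) has $\lambda_{2,2}=1/4$ and produces Eq. (6) on $G_{2,2}$. By Lemma 3, Proposition 1 and Theorem 1, $p_\star\in\mathcal{MI{+}NF}(G_{2,2})$.

Suppose that a theory satisfying (FT) realizes $p_\star$. Our first step is the monogamy of Popescu–Rohrlich boxes [18]. The second is a trace argument, similar to Schramm's argument against finitely dependent hidden-Markov colourings [19].

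*Guessers that share exactly one source cannot both answer.* Let $B_1$ and $B_2$ share a copy of $\Lambda_1$ but use different copies of $\Lambda_2$. Attach keepers to all three sources. The keeper of the shared source has setting $x$ and outcome $a$. The other keeper on the side of $B_1$ has setting $0$ and outcome $a'$. The other keeper on the side of $B_2$ has setting $1$ and outcome $a''$.

Each guesser, with its two keepers, has the same marginal as in $p_\star$. If neither guesser abstains, then almost surely $b_1=a\oplus a'$ and $b_2=a\oplus a''\oplus x$. Hence

$$
b_1\oplus b_2\oplus a'\oplus a''=x .
$$

The joint law of $(b_1,b_2,a',a'')$ does not depend on $x$. Applying the displayed identity with both values of $x$ shows that the probability that neither abstains is zero. Discarding in place of the keepers leaves this probability unchanged.

*The trace.* Discard the keepers' systems and choose bases for the other four. By (FT), each source $\Lambda_i$ is then a finite matrix $W_i$, and the effect "$B_j$ does not abstain" is a finite matrix $E_j$. Order the indices of these matrices along the cycle $\Lambda_1,B_1,\Lambda_2,B_2$, and put
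$$M=W_1E_1W_2E_2 .$$

For $h\ge1$, form a ring with sources $\Lambda_1^c,\Lambda_2^c$, where $c\in\mathbb Z_h$. Feed $B_1^c$ from $\Lambda_1^c$ and $\Lambda_2^c$, and feed $B_2^c$ from $\Lambda_2^c$ and $\Lambda_1^{c+1}$. The probability that no guesser in this ring abstains is $\operatorname{tr}M^h$.

For $h=1$, the ring is the original experiment, so $\operatorname{tr}M=1/4$. For $h\ge2$, the guessers $B_1^1$ and $B_2^0$ share only $\Lambda_1^1$, so $\operatorname{tr}M^h=0$ by the first step.

All positive powers of $M^2$ therefore have trace zero. By Newton's identities, $M^2$ is nilpotent. Then $M$ is nilpotent and $\operatorname{tr}M=0$, a contradiction. ∎

## Appendix E: A separation with binary variables

Remove $R$ from $G_{3,2}$, and let all eight observed variables be bits. With independent uniform $X_i$, consider

$$
p(a,b\mid x)=\frac1{32}\Big[1+\frac4{27}(-1)^{b_1+\sum_ia_i}+\frac4{27}(-1)^{b_2+\sum_i(a_i+x_i)}\Big]. \tag{E1}
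$$

**Proposition 4.** *This distribution is realizable under (FT), and hence lies in $\mathcal{MI{+}NF}$. It is not realizable under (NR₂).*

*Proof.* Use family (II) with $k=3$, $N=2$ and $n=1$, so that $\lambda=4/27$. Give keeper $A_i$ the array $(0,x_i)$, and fix the setting of $B_j$ to be $\rho(1)=j$. The two guessers are adjacent. Each is active with probability $4/27$, and they are never active together. Let an active guesser output the parity of its three entries, and let an inactive one output a fair coin. The result is Eq. (E1).

For the second claim, put $y_{i1}=a_i$ and $y_{i2}=a_i\oplus x_i$, and let $I_j=\mathbb E\,(-1)^{b_j+\sum_iy_{ij}}$. We show that (NR₂) implies

$$
|I_1|^{1/3}+|I_2|^{1/3}\le1 . \tag{E2}
$$

This has the form of the classical star-network inequality [20], with the two settings of the central party replaced by two parties.

Define $\omega^{ij}_y$ and $\gamma_{ij}$ as in Appendix B, for the events $y_{ij}=y$. Two single-source guesses $Y_1,Y_2$ can both be right only if $Y_1\oplus Y_2=x_i$, which has probability $1/2$. Lemma 1 and (NR₂) thus give $\gamma_{i1}+\gamma_{i2}\le3/2$.

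If $\sigma\ge\omega^{ij}_0$ and $\sigma\ge\omega^{ij}_1$, then
$$\omega^{ij}_0-\omega^{ij}_1=(\sigma-\omega^{ij}_1)-(\sigma-\omega^{ij}_0)$$
is a difference of two cone elements whose weights under $u$ add to $2u(\sigma)-1$. If $E_0,E_1$ are the effects of $B_j$, then
$$I_j=(E_0-E_1)\Big(\bigotimes_i(\omega^{ij}_0-\omega^{ij}_1)\Big).$$
Expanding the product and taking infima gives $|I_j|\le\prod_i(2\gamma_{ij}-1)$.

The numbers $2\gamma_{ij}-1$ are nonnegative, and their sum over $j$ is at most one. The arithmetic–geometric mean inequality now gives Eq. (E2). The distribution (E1) has $I_1=I_2=4/27>1/8$, so it violates this inequality. ∎
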